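\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Approximate Model Counting, Sparse XOR Substitutions and Minimum Distance: Tight Black-Box Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate model counters restrict a formula to a random affine subspace and pass the result to a SAT solver. The subspace is normally given by parity checks, and these must be long if guarantees are wanted for all formulae. We give it by a sparse generator matrix instead: each of the $m$ variables is replaced by a short XOR of new variables, of which there are at most $m$. If the models have minimum Hamming distance at least $d$, XORs of length $\log_2(m/d)+O(\log\log(m/d))$ yield a $(1\pm\varepsilon)$-approximation with $O(m/\varepsilon^2)$ solver calls. In particular, length $\log_2 m+O(1)$ suffices for every formula, and constant length suffices at linear distance. As $m/d\to\infty$, this is optimal, leading constant included, among black-box counters that test polynomially many substitution instances, even adaptive and nonlinear ones. If short constraints on the at most $m$ new variables are also allowed, the optimal length is $\Theta(\log(m/d)/\log\log(m/d))$. The results concern lengths and numbers of calls, not the running time of the solver.
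\end{abstract}

\section{Introduction}

Model counting asks for the number $N$ of assignments that satisfy a Boolean formula $\phi(y_1,\ldots,y_m)$. The problem is \#P-complete \cite{Val79}, but an estimate is often enough. In Quantitative Information Flow, for instance, knowing the number of outputs of a deterministic program within a factor of two determines its maximum leakage within one bit \cite{Smi09}.

The standard way to obtain an estimate with guarantees \cite{Sto83,VV86,GSS06,CMV13} is to conjoin $s$ random XOR constraints to $\phi$ and ask a SAT solver whether a model survives. The answer changes at $s\approx\log N$. (Logarithms are in base 2.) A uniformly random constraint has length about $m/2$, which solvers handle poorly, and much work has gone into shortening it \cite{BG13,EGSS14,ZCSE16,AT17,MA20}. The best general guarantee, due to Meel and Akshay \cite{MA20}, gives the $s$-th constraint length $O(\frac ms\log s)$. This is logarithmic only when $s$ is proportional to $m$.

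Boreale and Gorla \cite{BG19} showed that a lower bound $d$ on the Hamming distance between models permits shorter constraints. For constraints of density $\lambda$, the distance acts through the term $(1-2\lambda)^d$, which becomes small once the length $\lambda m$ exceeds about $m/d$. They also proposed to create distance by encoding the models with a sparse generator matrix, and reported that the cost of the encoding seemed to cancel the gain. Their work raises a basic question: how short can the constraints be at distance $d$, if the problem is not to be moved into a larger space?

We answer this question by using the sparse generator matrix in the opposite direction. Rather than encode $y$, we require $y$ to be a codeword. The solver receives
\[
\phi(Gx+b),\qquad x\in\Ft^{t},\quad t=m-s,
\]
where $G$ has short rows and $b$ is random. Such a code has many words of low weight, so its points are far from pairwise independent. However, hypercontractivity shows that, for any formula, only the words with very sparse $x$ can inflate the variance. With rows of length $k$, those words have weight $O(k2^{-k}m)$, and a minimum distance of that order makes them harmless. The required length therefore depends logarithmically on $m/d$.

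After describing the counting procedure (Section~\ref{sec:general}), we prove the following. Asymptotics in $m/d$ are for $m/d\to\infty$.
\begin{itemize}
\item Rows of length $\log(m/d)+\log\log(m/d)+O(1)$ suffice to estimate $N$ within $1\pm\varepsilon$ by $O(m/\varepsilon^2)$ calls. With no assumption on $\phi$, length $\max\{18,\lceil\log m\rceil+7\}$ suffices (Section~\ref{sec:plain}).
\item If short XOR constraints on the new variables are allowed too, all lengths can be reduced to $O(\log(m/d)/\log\log(m/d))$, still with at most $m$ variables. For CNF formulae of constant width, this gives polynomial-time reductions from approximate counting to SAT, and from SAT to Unique SAT, that add no variables and have width $O(\log m/\log\log m)$ (Section~\ref{sec:compound}).
\item Both bounds are optimal for counters that learn about $\phi$ only through polynomially many calls of the respective kind. The first is optimal up to an additive $O(\log\log(m/d))$ and the second up to a constant factor. This holds for adaptive counters with arbitrary nonlinear substitutions and constraints (Section~\ref{sec:lower}).
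\end{itemize}
The lower bounds are information-theoretic and do not apply to algorithms that inspect the text of $\phi$. Section~\ref{sec:eval} compares concrete lengths, and Section~\ref{sec:conclusion} discusses related work.

\section{A general counting algorithm}\label{sec:general}

Let $S\subseteq\Ft^m$ be the set of models of $\phi$, and $N=|S|$. Only $S$ matters in what follows, so $\phi$ may contain existentially quantified variables. We say that $\phi$ has \emph{distance at least $d$} if distinct models differ in at least $d$ positions, where $1\le d\le m$. We write $|u|$ for Hamming weight and $h$ for binary entropy. We often use $h(\omega)\le\omega\log(e/\omega)$ and the Chernoff bound $\Pr(\Bin(m,p)\ge a)\le(emp/a)^a$.

\subsection{Solver calls}

\begin{definition}[calls]
A map $f:\Ft^n\to\Ft^m$ is \emph{$k$-local} if each output reads at most $k$ inputs. For such a map:
\begin{enumerate}
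\item a \emph{plain $k$-call} asks whether $\phi(f(x))$ is satisfiable, with $n$ unrestricted;
\item a \emph{compound $k$-call} asks whether $\phi(f(x))\wedge F(x)$ is satisfiable, where $n\le m$ and $F$ is a conjunction of arbitrary constraints on at most $k$ variables each.
\end{enumerate}
The \emph{cell} of a call is $\{f(x):F(x)\text{ holds}\}$, with $F$ true for plain calls.
\end{definition}

The traditional XOR method uses compound calls with $f$ the identity. A bound on $n$ is needed in the compound case, since enough auxiliary variables reduce any XOR to constraints of length three. All calls in our algorithms, including the plain ones, have $n\le m$.

\begin{definition}[counter]
A \emph{counter for distance $d$} is a randomized algorithm that knows $m$ and $d$ and accesses $\phi$ only through adaptively chosen calls. For every $\phi$ of distance at least $d$, it must output a number in $[N/2,2N]$ with probability at least $2/3$.
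\end{definition}

\subsection{From second moments to counting}

A \emph{scheme} specifies, for each level $t\in\{0,\ldots,m\}$, a random call on at most $m$ variables, chosen independently of $\phi$. The number $T_t$ of assignments $x$ satisfying the call must have expectation $\mu_t=N2^{t-m}$. At level $0$ we always use $\phi(b)$ with $b$ uniform, so that $T_0\le1$ and no further analysis is needed.

\begin{definition}[feasibility]
Let $\Gamma\ge1$. A scheme is \emph{$\Gamma$-feasible for distance $d$} if $\E[T_t^2]\le\Gamma\mu_t^2$ whenever $\phi$ has distance at least $d$ and $1\le\mu_t<2$.
\end{definition}

The next argument is standard; compare \cite{AT17,BG19}.

\begin{proposition}\label{prop:count}
Given a $\Gamma$-feasible scheme for distance $d$ and $0<\varepsilon\le1/2$, one can estimate $N$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, for every $\phi$ of distance at least $d$. This takes $O(\Gamma^2m/\varepsilon^2)$ calls, each obtained by fixing some variables in $\phi$ or in a call of the scheme.
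\end{proposition}

\begin{proof}
If $\mu_t\ge1$, partition $S$ into parts with sizes in $[2^{m-t},2^{m-t+1})$. Each part has distance at least $d$, and $T_t$ is additive over the parts. Minkowski's inequality therefore extends $\E[T_t^2]\le\Gamma\mu_t^2$ to all $\mu_t\ge1$. By Cauchy--Schwarz, $\Pr(T_t>0)\ge1/\Gamma$ in that case.

First check that $N>0$. To test level $t$, make $\lceil2\Gamma\rceil$ independent calls and accept if one is satisfiable. The test accepts with probability at least $1-e^{-2}$ if $\mu_t\ge1$, and at most $1/4$ if $\mu_t\le1/(12\Gamma)$. Amplify it by majority and run a binary search, treating level $-1$ as rejected and level $m+1$ as accepted. With probability at least $0.95$, this finds $t$ with $1/(12\Gamma)<\mu_t<2$.

Put $t^*=t+\lceil\log(12\Gamma)\rceil$, so that $1<\mu_{t^*}<48\Gamma$. The $T$ solutions of a call can be listed with at most $2mT+1$ calls, by fixing variables one at a time. If $t^*>m$, then $N<48\Gamma$ and we list the models of $\phi$. Otherwise we average $\lceil20\Gamma/\varepsilon^2\rceil$ independent values of $T_{t^*}$ and multiply by $2^{m-t^*}$. By Chebyshev's inequality, the result has the required accuracy with probability at least $0.95$. The expected number of calls is $O(\Gamma^2m/\varepsilon^2)$, and stopping at twenty times this bound adds at most $0.05$ to the error.
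\end{proof}

\section{Counting with sparse generator matrices}\label{sec:plain}

Fix an integer $\ell\ge16$ and a level $1\le t\le m$. Let $W$ be an $m\times t$ matrix with independent rows. Each row is the sum of $\ell$ or $\ell+1$ independent uniform unit vectors of $\Ft^t$, the number being decided by a fair coin. Let $G_0$ be a matrix independent of $W$, to be chosen later, and let $b\in\Ft^m$ be uniform and independent of both. We study the call
\[
\phi(Gx+b),\qquad G=G_0+W.
\]
Assume $N>0$, and write $T$ and $\mu$ for $T_t$ and $\mu_t$. For $Y$ uniform in $S$ and independent of $G$, put
\[
P(u)=\Pr(Y+Gu\in S),\qquad R=\sum_{u\ne0}P(u).
\]
Let $\omega_0=2^{5-\ell}$. A nonzero $u\in\Ft^t$ is \emph{light} if $|u|<\omega_0t$, and \emph{heavy} otherwise.

Lemma~\ref{lem:moments} reduces feasibility to a bound on $R$. Lemma~\ref{lem:heavy} bounds the contribution of heavy vectors for every formula. Minimum distance enters only in Lemma~\ref{lem:light}, which treats light vectors.

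\begin{lemma}\label{lem:moments}\
\begin{enumerate}
\item $\E[T]=\mu$ and $\E[T(T-1)]=\mu R$.
\item If $|u|=\omega t$, the coordinates of $Wu$ are independent, and each equals $1$ with probability $p=(1-\rho)/2$, where $\rho=(1-2\omega)^\ell(1-\omega)$.
\item If $u$ is light, then $0.99\,\ell\omega\le p\le(\ell+1)\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $x$, the vector $Gx+b$ is uniform and independent of $G$. Hence $x$ satisfies the call with probability $N2^{-m}$, and both $x$ and $x+u$ do with probability $N2^{-m}P(u)$. Summing gives the first item.

For the second, the expectation of $(-1)^{(Wu)_i}$ is the average of $(1-2\omega)^\ell$ and $(1-2\omega)^{\ell+1}$. The third follows from $1-(2\ell+1)\omega\le\rho\le e^{-2\ell\omega}$ and $\ell\omega_0\le1/128$.
\end{proof}

We use the two-set form of the Bonami--Beckner hypercontractive inequality \cite[Chapters 9 and 10]{OD14}.

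\begin{lemma}[hypercontractivity]\label{lem:hyper}
Let $S,S'\subseteq\Ft^m$ both have size $\sigma2^m$, and let $0\le\rho\le1$. Let $Y$ be uniform in $S$, and let $Z$ be an independent vector of independent bits, each equal to $1$ with probability $(1-\rho)/2$. Then $\Pr(Y+Z\in S')\le\sigma^{(1-\rho)/(1+\rho)}$.
\end{lemma}

For negative $\rho$ the bound holds with $|\rho|$, as one sees by adding the all-ones vector to $Z$ and to $S'$.

\begin{lemma}[heavy vectors]\label{lem:heavy}
For every $S$ and every $G_0$,
\[
\sum_{u\text{ heavy}}P(u)\le\tfrac17\max\{1,\mu\}+1.08\max\{\mu,\mu^{0.9}\}.
\]
\end{lemma}

\begin{proof}
Put $\sigma=N2^{-m}=\mu2^{-t}$. Conditioning on $G_0$ and applying Lemma~\ref{lem:hyper} with $S'=S+G_0u$ gives
\begin{equation}\label{eq:hyper}
P(u)\le\sigma^{(1-|\rho|)/(1+|\rho|)}.
\end{equation}

Suppose first that $\omega_0\le\omega\le1/10$. Since $0\le\rho\le e^{-2\ell\omega}$, the exponent in \eqref{eq:hyper} is at least $\tanh(\ell\omega)$. We claim that
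\begin{equation}\label{eq:tanh}
\tanh(\ell\omega)\ge h(\omega)+3\omega.
\end{equation}
If $\ell\omega\ge6/5$, the left side exceeds $0.83$ and the right side is below $0.77$. Otherwise, use $\tanh z\ge z/(1+z^2/3)\ge z(1-z/3)$ for $z\ge0$. It then suffices to show
\[
\log(8e/\omega)\le\ell(1-\ell\omega/3)\qquad\text{for }\omega_0\le\omega\le\frac6{5\ell}.
\]
The left side is convex and the right side is linear, so we check the endpoints. At $\omega_0$, the left side is below $\ell-1/2$ and the right side is at least $\ell-1/24$. At the other endpoint the inequality follows from $\log(19\ell)\le0.6\ell$, which holds for $\ell\ge16$. This proves \eqref{eq:tanh}.

The vectors of weight $w=\omega t$ in this range thus contribute at most
\[
2^{th(\omega)}\sigma^{h(\omega)+3\omega}\le\max\{1,\mu\}\,8^{-w}.
\]
Summing over $w\ge1$ gives the first term of the lemma.

Now suppose that $\omega>1/10$. Put $\xi=1-2\omega\in[-1,0.8)$, so that $\rho=\xi^\ell(1+\xi)/2$. For $\xi\ge0$ we have $|\rho|\le0.8^{14}\xi^2$. For $\xi<0$ we have $|\rho|\le\xi^2/(2(\ell-1))$, because $z^{\ell-2}(1-z)\le1/(\ell-1)$ on $[0,1]$. In both cases $|\rho|\le\xi^2/20$, so \eqref{eq:hyper} gives
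\[
P(u)\le\sigma^{1-\xi^2/10}\le\max\{\mu,\mu^{0.9}\}\,2^{-t}\,2^{t\xi^2/10}.
\]
For uniform $u$, the variable $X=\sqrt t\,\xi$ is a normalized sum of independent signs, so $\E e^{zX}\le e^{z^2/2}$. Take $a=(\ln2)/10$ and an independent standard Gaussian $g$. Then
\[
\sum_u2^{-t}2^{t\xi^2/10}=\E e^{aX^2}=\E e^{\sqrt{2a}\,gX}\le\E e^{ag^2}=(1-2a)^{-1/2}<1.08.\qedhere
\]
\end{proof}

\begin{lemma}[light vectors]\label{lem:light}\
\begin{enumerate}
\item Let $1\le w<\omega_0t$, and let $I$ be a set of $a$ coordinates. Suppose that $G_0u$ has at least $w$ ones in $I$ whenever $|u|=w$. Then
\[
\sum_{|u|=w}\Pr(Gu\text{ vanishes on }I)\le\Bigl(e(\ell+1)\,e^{-0.99\ell(a-w)/t}\Bigr)^w.
\]
\item Let $0<\omega_1\le\omega_0$, and let $\phi$ have distance at least $d$, where
\[
d\ge8\omega_1m\max\{\ell,\log(e/\omega_1)\}.
\]
Suppose that $|u|\le|G_0u|\le d/100$ whenever $0<|u|<\omega_1t$. Then these vectors contribute at most $0.001$ to $R$.
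\end{enumerate}
\end{lemma}

\begin{proof}
For $Gu$ to vanish on $I$, the vector $Wu$ must equal $G_0u$ there. Since $p\le1/2$, this has probability at most $p^w(1-p)^{a-w}$. The first item follows from $\binom tw\le(et/w)^w$ and Lemma~\ref{lem:moments}(3).

For the second item we may assume $\omega_1m>1$, since otherwise there are no such vectors. Then $d>128$. The distance assumption gives
\[
P(u)\le\Pr(Gu=0)+\Pr(|Wu|\ge0.99d).
\]
By the first item with $a=m$, the terms $\Pr(Gu=0)$ sum to at most
\[
\sum_{w\ge1}\bigl(e(\ell+1)e^{-0.98\ell}\bigr)^w<10^{-4}.
\]
Next, $mp\le(\ell+1)\omega_1m\le17d/128$, so the Chernoff bound gives $\Pr(|Wu|\ge0.99d)\le2^{-d}$. There are at most $2^{th(\omega_1)}\le2^{d/8}$ vectors to consider, and these terms sum to less than $2^{-112}$.
\end{proof}

Combining Lemmas~\ref{lem:moments} and~\ref{lem:heavy} gives the form that we shall use.

\begin{corollary}\label{cor:variance}
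Suppose that the light vectors contribute at most $0.01$ to $R$. If $\mu\ge1$, then $\var(T)\le\mu+\mu^2/4$. If $\mu\le1/2$, then $\Pr(T=1)\ge\mu/4$.
\end{corollary}

\begin{proof}
In the first case $R\le5\mu/4$, and $\var(T)=\mu+\mu R-\mu^2$. In the second case $R\le3/4$, and $\Pr(T=1)\ge\E[T]-\E[T(T-1)]=\mu(1-R)$.
\end{proof}

\begin{theorem}[plain calls]\label{thm:plain}
Let $\ell\ge16$, and let $G_0$ be the $t\times t$ identity followed by $m-t$ zero rows. Every row of $G$ then has weight at most $\ell+2$. Suppose that
\[
d\ge256\,\ell\,2^{-\ell}m\qquad\text{or}\qquad\ell\ge\log m+5.
\]
For every $\phi$ of distance at least $d$ and every $t$ with $\mu_t\ge1$,
\[
\var(T_t)\le\mu_t+\mu_t^2/4.
\]
In particular, the scheme is $\frac94$-feasible for distance $d$. Without either assumption, it is $(3+2^{32\ell2^{-\ell}m})$-feasible for distance $1$.
\end{theorem}

\begin{proof}
Under the first assumption, Lemma~\ref{lem:light}(2) applies with $\omega_1=\omega_0$. Indeed $\log(e/\omega_0)\le\ell$, and light vectors have $|G_0u|=|u|<\omega_0m\le d/128$. Under the second assumption there are no light vectors. Corollary~\ref{cor:variance} applies in both cases. For the last claim, bound $P(u)$ by $1$ for each of the at most $2^{mh(\omega_0)}\le2^{\ell\omega_0m}$ light vectors.
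\end{proof}

\section{Counting with sparse generators and sparse checks}\label{sec:compound}

Compound calls allow us to treat light vectors more efficiently. When $t$ is well below $m$, there are spare variables, and we can afford parity checks that exclude light vectors. When $t$ is close to $m$, the relevant sets $S$ are small, and they expand more than Lemma~\ref{lem:hyper} predicts.

Throughout this section, $q$ is an integer larger than a suitable absolute constant, $\ell=q^2$ and $r=\lfloor m/q\rfloor$. The first lemma is the usual expansion property of random LDPC matrices \cite{Gal62,SS96}.

\begin{lemma}\label{lem:expander}
Let $m>2^{\ell-5}$. In polynomial time one can sample an $r\times m$ matrix $A$, with row weights at most $2\ell$ and column weights at most $q$, such that the following holds with probability at least $0.99$:
\[
|Au|\ge q|u|/2\qquad\text{for all }u\text{ with }|u|<\omega_0m.
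\]
\end{lemma}

\begin{proof}
Fix $r$ block sizes, each at most $2q$, that sum to $m$. Let $A$ be the sum of the incidence matrices of $q$ independent random partitions of the columns into blocks of these sizes.

For $|u|=w=\omega m$, reveal one at a time the $qw$ rows assigned to the support of $u$. Each repeats an earlier row with conditional probability at most $qw\cdot2q/(m-w)\le4\ell\omega$. If there are fewer than $qw/4$ repeats, at least $qw/2$ rows occur exactly once. The probability that some $u$ of weight $w$ fails is therefore at most
\[
(e/\omega)^w\,2^{qw}(4\ell\omega)^{qw/4}\le\bigl(64e\ell\,(64\ell\omega_0)^{q/4-1}\bigr)^w.
\]
For large $q$, the sum over $w\ge1$ is below $0.01$.
\end{proof}

We also need an isoperimetric inequality of Rashtchian and Raynaud \cite[Theorems 2 and 3]{RR19}. For $v\ge2$, a set of $N\ge2^{v/2}$ points of $\Ft^m$ contains at most $(16e/v)^v(m\log N)^{v/2}N$ unordered pairs at distance at most $v$.

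\begin{lemma}\label{lem:small}
Let $N\le2^r$ and $2\le v\le m/q$. If $Y$ is uniform in $S$ and $Z$ is an independent uniform vector of weight $v$, then $\Pr(Y+Z\in S)\le2(2000/q)^{v/2}$.
\end{lemma}

\begin{proof}
If $N\ge2^{v/2}$, divide twice the number of pairs by $N\binom mv\ge N(m/v)^v$, and note that $(16e)^2<2000$. Otherwise the probability is at most $N/\binom mv\le2^{v/2}q^{-v}$.
\end{proof}

\begin{theorem}[compound calls]\label{thm:compound}
Let $\ell$ be a sufficiently large square and $d\ge m\,\ell^{-\ell/30}$. There is a scheme of compound $(3\ell+1)$-calls, samplable in polynomial time, whose substitutions and constraints are all XORs. With probability at least $0.99$ over one initial random choice, it is $\frac94$-feasible for distance $d$.
\end{theorem}

\begin{proof}
If $m\le2^{\ell-5}$, use Theorem~\ref{thm:plain}. Otherwise sample $A$ once, and assume that the conclusion of Lemma~\ref{lem:expander} holds. We show that light vectors contribute at most $0.01$ whenever $\mu_t<2$. Corollary~\ref{cor:variance} then finishes the proof.

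\emph{Levels $1\le t\le m-r$.} Put $n=t+r\le m$. Apply the construction of Section~\ref{sec:plain}, at level $n$, to the set $S\times\{0^r\}\subseteq\Ft^{m+r}$. The expected number of solutions is still $\mu_t$. Let $G_0$ consist of $m$ zero rows, followed by $A$ restricted to its first $n$ columns. The first $m$ coordinates of $Gx+b$ are substituted into $\phi$. The last $r$ are constrained to be zero. This is a compound $(3\ell+1)$-call.

Here $P(u)$ is at most the probability that $Gu$ vanishes on the last $r$ coordinates. For a light vector of weight $w$, the vector $G_0u$ has at least $w$ ones there, and $(r-w)/n\ge r/m-\omega_0\ge1/(2q)$. By Lemma~\ref{lem:light}(1), light vectors contribute at most
\[
\sum_{w\ge1}\bigl(e(q^2+1)e^{-0.49q}\bigr)^w<0.01.
\]

\emph{Levels $t>m-r$.} We use no constraints. Stack $q$ copies of $A$, pad with zero rows to obtain $m$ rows, and keep the first $t$ columns. Obtain $G_0$ by permuting the rows uniformly at random. A light $u$ of weight $w$ satisfies
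\[
\ell w/2\le|G_0u|\le\ell w.
\]
Let $v=|Gu|$. The event $v<\ell w/4$ requires at least $\ell w/4$ ones of $Wu$ inside the support of $G_0u$. The event $v>m/q$ requires $|Wu|\ge m/(2q)$, because $\ell w\le\ell\omega_0m\le m/(2q)$. Hence
\[
\Pr(v<\ell w/4)\le(16p)^{\ell w/4},\qquad
\Pr(v>m/q)\le(2eqp)^{m/(2q)}\le(2eqp)^{\ell w},
\]
where $p\le(q^2+1)2^{5-q^2}$.

The distribution of $Gu$ is invariant under permutations of the coordinates, so it is uniform given $v$. Also $N=\mu_t2^{m-t}<2^r$. Lemma~\ref{lem:small} now gives, for large $q$,
\[
P(u)\le(16p)^{\ell w/4}+(2eqp)^{\ell w}+2(2000/q)^{\ell w/8}\le q^{-\ell w/10}.
\]

Put $\omega_1=1000\,q^{-\ell/10}\le\omega_0$. If $w\ge\omega_1t$, there are at most $(e/\omega_1)^w$ vectors of weight $w$. The light vectors in this range contribute at most $\sum_{w\ge1}(e/1000)^w<0.003$.

The remaining light vectors contribute at most $0.001$, by Lemma~\ref{lem:light}(2). Its hypotheses hold because $\log(e/\omega_1)\le\ell^2$,
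\[
8\ell^2\omega_1m=8000\,\ell^{2-\ell/20}m\le d,
\]
and $|G_0u|\le\ell\omega_1m\le d/100$ for these vectors.
\end{proof}

\begin{corollary}[reductions without new variables]\label{cor:cnf}
Fix $\kappa$, and let $\phi$ be a CNF of width $\kappa$ with $m$ variables and $M$ clauses. Consider CNFs with at most $m$ variables, width $O(\log m/\log\log m)$ and at most $(M+m)m^{o(1)}$ clauses.
\begin{enumerate}
\item Given a SAT oracle for these CNFs, $N$ can be estimated within $1\pm\varepsilon$, with probability at least $2/3$, in time polynomial in $m$, $M$ and $1/\varepsilon$.
\item In randomized polynomial time one can produce such a CNF that is unsatisfiable if $\phi$ is, and otherwise has exactly one model with probability $\Omega(1/m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $d=1$, Theorem~\ref{thm:compound} gives $k$-calls with $k=O(\log m/\log\log m)$. Expanding truth tables turns each call into a CNF of width at most $\kappa k$ with at most $M2^{\kappa k}+m2^k$ clauses. The first item follows from Proposition~\ref{prop:count}.

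For the second, choose the level uniformly at random. If $N>2^{m-1}$, level $0$ succeeds with probability above $1/2$. If $1\le N\le2^{m-1}$, some level has $1/4<\mu_t\le1/2$. The preceding proof and Corollary~\ref{cor:variance} give success probability at least $0.99/16$ at that level.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We hide a Hamming ball among scattered random models. Large cells meet the scattered models anyway, so the ball must be detected with small cells. We show that the points of a local cell are clustered, which makes a small cell unlikely to meet the ball.

To cover counters that enumerate models using blocking clauses, we strengthen the solver. On each call it returns a model in the cell that it has not returned before, or reports that there is none. The counter must succeed whichever valid answers the solver chooses. An ordinary call can be simulated by one such call.

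\subsection{Cells and Hamming balls}

Let $0<p<1/2$, with $pm$ an integer. Let $B=\{z:|z|\le pm\}$ and $\beta=|B|2^{-m}$. For parameters $J>0$ and $\Delta\ge1$, put
\[
\eta=\min_{a\in\mathbb{Z},\ 1\le a\le\Delta}\Pr(\Bin(a,p)>a/2).
\]
A point $y$ of a cell $C$ is \emph{movable} if there are at least $J$ nonzero vectors $v$, of weight at most $\Delta$ and with pairwise disjoint supports, such that $y+v\in C$. Let $C_0$ be the set of points of $C$ that are not movable.

\begin{lemma}\label{lem:ball}
For uniform $c\in\Ft^m$,
\[
\Pr\bigl((B+c)\cap C\ne\emptyset\bigr)\le\beta|C_0|+(m+1)\beta|C|e^{-\eta J}.
\]
\end{lemma}

\begin{proof}
If $B+c$ meets $C$, it contains a point $y$ of $C$ nearest to $c$. The points $y\in C_0$ account for the first term.

Suppose $y$ is movable, and fix its vectors $v$. Then $z=y+c$ has at most $|v|/2$ ones in the support of each $v$, since otherwise $y+v$ would be nearer. Under the product measure with parameter $p$, these conditions hold together with probability at most $e^{-\eta J}$. Each $z\in B$ has mass at least $2^{-mh(p)}$ under that measure. So at most $2^{mh(p)}e^{-\eta J}\le(m+1)|B|e^{-\eta J}$ centres $c$ correspond to $y$. Sum over $y$.
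\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $\beta\le2^{-L}$ and $\eta J\ge L$, and that every permitted cell satisfies $\beta|C_0|\le2^{-L}$. If a counter for distance $d$ makes at most $Q\ge1$ calls, then
\[
\log Q\ge L/2-O\bigl(d\log(em/d)\bigr).
\]
\end{proposition}

\begin{proof}
Let $V\le(em/d)^d$ be the number of vectors of weight less than $d$, and put $K=10^5(m+1)Q^2V$. Since $d\log(em/d)\ge\log(em)$, it suffices to prove $K>2^L$. Assume $K\le2^L$.

Let $D$ contain each point of $\Ft^m$ independently with probability $\gamma=\beta/(100V)$, and let $c$ be uniform and independent of $D$. Choose greedily a set $B'\subseteq B$ of distance at least $d$ with $|B'|\ge|B|/V$. Define
\begin{align*}
S_0&=\{y\in D:\text{no other point of $D$ is at distance less than $d$ from $y$}\},\\
S_1&=(B'+c)\cup\{y\in S_0:\text{$y$ is at distance at least $d$ from $B+c$}\}.
\end{align*}
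Both sets have distance at least $d$.

As a reference, run the counter on $D$ for at most $Q$ calls. The solver scans each cell in lexicographic order, skips points it has examined before, and stops at the first point of $D$. This run is independent of $c$. Each of the following events has probability at most $1/20$.
\begin{enumerate}
\item \emph{$|D|>|B|/(5V)$.} This is Markov's inequality.
\item \emph{More than $20Q/\gamma=2000QV/\beta$ points are examined.} Each examined point is a fresh trial with success probability $\gamma$, and there are at most $Q$ successes. The expected number of trials is thus at most $Q/\gamma$.
\item \emph{A returned point is not in $S_0$.} All examined points of $D$ are returned. So in this event there is a moment when a point is returned while an unexamined point of $D$ lies at distance less than $d$ from it. This has probability at most $QV\gamma$.
\item \emph{A returned point is at distance less than $d$ from $B+c$.} This has probability at most $QV\beta\le QV/K$.
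\item \emph{Event 2 does not occur, and a cell answered ``none'' meets $B+c$.} Such a cell has been examined completely, so it has size at most $2000QV/\beta$. By Lemma~\ref{lem:ball}, it meets $B+c$ with probability at most $1/K+1/(50Q)\le1/(20Q)$.
\end{enumerate}
With probability at least $3/4$, none of these events occurs. Then every answer of the reference run is valid for both $S_0$ and $S_1$. Moreover, $S_1$ is nonempty and $|S_1|\ge5|S_0|$, so no output is within a factor of two of both sizes.

For each fixed $D$ and $c$, let the solver for $S_i$ follow the reference solver for as long as its answers are valid for $S_i$, and answer in any valid way afterwards. The counter errs with probability at most $1/3$ on each set. With the same random choices, it is therefore correct on both with probability at least $1/3$. We have just shown that this probability is at most $1/4$, a contradiction.
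\end{proof}

\subsection{Local cells have few immovable points}

\begin{lemma}\label{lem:plaincells}
Let $a>0$ and $J=a/(k\Delta^2)$. The cell of a plain $k$-call satisfies $|C_0|\le2^{km/\Delta+a}$.
\end{lemma}

\begin{proof}
Call an input \emph{frequent} if more than $\Delta$ outputs read it, and \emph{rare} otherwise. There are at most $km/\Delta$ frequent inputs. Consider the assignments to them that leave at most $a$ outputs nonconstant. Together they produce at most $2^{km/\Delta+a}$ points. We show that every other point $y=f(x)$ is movable.

Fix the frequent inputs as in $x$. More than $a$ outputs remain nonconstant. For each such output $i$, start from $x$ and flip its rare inputs one at a time, towards an assignment on which its value differs. Stop at the first flip that changes any output of $f$. The value of $f$ before this flip is still $y$. The value after it is $y+v_i\in C$, where $v_i\ne0$ is supported on the outputs reading one rare input of $i$. In particular, $|v_i|\le\Delta$.

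An output shares a rare input with at most $k\Delta$ outputs, so each coordinate lies in at most $k\Delta$ of these supports. Each support therefore meets at most $k\Delta^2$ of them, itself included. A greedy choice gives at least $a/(k\Delta^2)$ disjoint supports.
\end{proof}

For compound calls we use the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ99}. A CNF of width at most $k$ on $m$ variables has at most $2^{m-J/k}$ models for which at least $J$ single-variable flips falsify it.

\begin{lemma}\label{lem:compoundcells}
Let $\Delta=2k$ and $J=m/(12k^2)$. The cell of a compound $k$-call satisfies $|C_0|\le2^{m+1-J/k}$.
\end{lemma}

\begin{proof}
Add unused variables so that $n=m$, and write $F$ as a CNF of width at most $k$. At least $m/2$ inputs are read by at most $2k$ outputs. Choose greedily a set $I$ of such inputs, no two read by the same output, with $|I|\ge m/(4k^2)=3J$.

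For each $y\in C$, fix a model $x$ of $F$ with $f(x)=y$. Call $j\in I$ \emph{blocked} if flipping $x_j$ falsifies $F$, and \emph{silent} if it leaves $f(x)$ unchanged.

By the coding lemma, at most $2^{m-J/k}$ points $y$ have $J$ or more blocked inputs. If $y$ has $J$ or more silent inputs, any subset of them can be flipped without changing $f(x)$, since no output reads two of them. Then $y$ has at least $2^J$ preimages in $\Ft^m$, so there are at most $2^{m-J}$ such points.

Every other $y$ has at least $J$ inputs in $I$ that are neither blocked nor silent. Flipping them individually shows that $y$ is movable.
\end{proof}

\begin{theorem}[lower bounds]\label{thm:lower}
There are absolute constants $c_1,c_2>0$ such that the following holds. Let $k\ge2$, and suppose that a counter for distance $d$ makes at most $Q\ge1$ calls.
\begin{enumerate}
\item For plain $k$-calls, $\log Q\ge c_1m\,2^{-k}k^{-9}-c_2\,d\log(em/d)$.
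\item For compound $k$-calls, $\log Q\ge m\,k^{-c_2k}-c_2\,d\log(em/d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A $k$-call is also a $k'$-call for $k'\ge k$. By adjusting the constants, we may assume that $k$ is large.

For the first item we may assume $m\ge2^k$, since otherwise the claim is trivial. Choose $\theta\in[k^{-1/2},k^{-1/2}+2/m]$ so that $p=(1-\theta)/2$ makes $pm$ an integer. Then $\theta^2\le2/k$. Put
\[
\tau=\frac{\theta^2m}{2\ln2}\ge\frac m{2k},\qquad
a=\frac\tau k,\qquad
\Delta=\frac{km}{\tau(1-2/k)}\le2k^2.
\]
Hoeffding's inequality gives $\beta\le2^{-\tau}$. By Lemma~\ref{lem:plaincells}, $\beta|C_0|\le2^{-\tau/k}$, with $J\ge m/(8k^7)$.

It remains to bound $\eta$. For an integer $1\le j\le\Delta$, we have $\binom j{\lfloor j/2\rfloor+1}\ge2^j/(2(j+1))$. Keeping just this term of the binomial distribution yields
\[
\Pr(\Bin(j,p)>j/2)\ge\frac{p\,(4p(1-p))^{j/2}}{2(j+1)}\ge\frac{p\,(1-\theta^2)^{\Delta/2}}{2(\Delta+1)}.
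\]
Furthermore,
\[
(1-\theta^2)^{\Delta/2}\ge\exp\Bigl(-\frac{\theta^2\Delta}{2(1-\theta^2)}\Bigr)\ge2^{-k/(1-2/k)^2}=\Omega(2^{-k}).
\]
Thus $\eta=\Omega(2^{-k}k^{-2})$, and Proposition~\ref{prop:lower} applies with $L=\Omega(m2^{-k}k^{-9})$.

For the second item we may likewise assume $m\ge k^5$. Choose $p\in[k^{-4}/2,k^{-4}]$ with $pm$ an integer. For large $k$ we have $h(p)\le1/(24k^3)$, and hence $\beta\le2^{-m+m/(24k^3)}$. Lemma~\ref{lem:compoundcells} gives
\[
\beta|C_0|\le2^{1-m/(24k^3)}\le2^{-m/(48k^3)}.
\]
Finally, $\eta\ge p^{2k}\ge k^{-10k}$, so Proposition~\ref{prop:lower} applies with $L=mk^{-11k}$.
\end{proof}

\begin{corollary}[optimal lengths]\label{cor:optimal}
Fix $\alpha\ge2$. As $m/d\to\infty$, the least $k$ for which some counter for distance $d$ uses at most $m^\alpha$ $k$-calls is
\[
\log\frac md\pm O\Bigl(\log\log\frac md\Bigr)\quad\text{for plain calls,}
\]
and
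\[
\Theta\Bigl(\frac{\log(m/d)}{\log\log(m/d)}\Bigr)\quad\text{for compound calls.}
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:count} and Theorems~\ref{thm:plain} and~\ref{thm:compound}. For the lower bounds, note that $\log Q\le\alpha\,d\log(em/d)$. Theorem~\ref{thm:lower} then forces $2^kk^9$, respectively $k^{c_2k}$, to be $\Omega\bigl((m/d)/\log(em/d)\bigr)$.
\end{proof}

\section{Evaluation}\label{sec:eval}

\subsection{The effect of minimum distance}

Fix $k\ge18$, let $d=\lceil\delta m\rceil$ with $\delta>0$ constant, and consider plain $k$-calls. If $\delta\ge1024\,k2^{-k}$, then $O(m)$ calls suffice by Theorem~\ref{thm:plain}. If $\delta$ is below a small constant times $2^{-k}k^{-10}$, then $2^{\Omega(m2^{-k}k^{-9})}$ calls are necessary by Theorem~\ref{thm:lower}. The last claim of Theorem~\ref{thm:plain} shows that $2^{O(mk2^{-k})}\cdot O(m)$ calls suffice with no distance at all.

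The cost therefore falls from exponential to at most linear at relative distance $2^{-k}$, up to factors polynomial in $k$. Neither adaptivity nor nonlinear substitutions can move this threshold by more than such factors.

\subsection{Concrete constraint lengths}

A solver with XOR support can receive a plain call as $\phi(y)$ together with the $m$ equations $y_i=(Gx+b)_i$. For $m\le2048$ we may take $\ell=16$, so each equation has at most $19$ variables, including $y_i$. For $m\le2^{20}$ the bound is $28$.

Table~\ref{tab:lengths} compares these lengths with those of \cite[Table 1]{BG19}. The latter are computed for $\var(T)/\mu^2\le0.8$ at $\mu=4$, where Theorem~\ref{thm:plain} gives $\var(T)/\mu^2\le0.5$.

\begin{table}[ht]
\centering
\begin{tabular}{|rr|rr|c|}
\hline
&&\multicolumn{2}{c|}{Expected length in \cite{BG19}}&Maximum length here\\
$m$&$s$&$d=1$&$d=20$&$d=1$\\
\hline
50&39&7.08&4.45&19\\
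100&11&39.05&7.40&19\\
149&11&60.60&11.02&19\\
352&10&147.99&25.31&19\\
\hline
\end{tabular}
\caption{Guaranteed lengths for parity checks and for substitutions.}
\label{tab:lengths}
\end{table}

Substitution uses $m$ equations where parity checks use $s$, so its total size may be larger. We have run no experiments, and shorter equations need not mean faster solving. The constants in Theorem~\ref{thm:compound} are very large, and that result is only of asymptotic interest.

\section{Conclusion}\label{sec:conclusion}

We have determined how the length needed for black-box counting depends on minimum distance when variables may be substituted. The dependence is logarithmic in $m/d$ for substitutions alone, and smaller by a factor of order $\log\log(m/d)$ when short constraints are added on at most $m$ variables. The leading constant in the second case remains open, as does the behaviour of actual solvers.

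Earlier work on short XORs makes the parity-check matrix sparse. Besides \cite{EGSS14,BG19}, this includes the sparse extractors of Bogdanov and Guo \cite{BG13}, the density bounds of \cite{ZCSE16,MA20}, and the LDPC constraints of \cite{AT17}. Meel and Akshay \cite{MA20} already applied isoperimetric inequalities of the kind used in Lemma~\ref{lem:small} to bound the variance.

The closest predecessors of Corollary~\ref{cor:cnf} are the isolation lemma of Calabro, Impagliazzo, Kabanets and Paturi \cite{CIKP08} and the counting reduction of Dell and Lapinskas \cite{DL18}. They also add no variables. With XORs of length $k$, their overhead is $2^{O(m\log^2k/k)}$, whereas ours is polynomial for some $k=O(\log m/\log\log m)$. Unlike theirs, our reductions widen the clauses of $\phi$. If $O(m)$ additional variables are acceptable, the linear-size hash functions of \cite{IKOS08} give constraints of constant length.

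Several of our ingredients come from other settings. Paturi and Pudl\'ak \cite{PP10} used substitution to reduce the number of inputs of a circuit, without a locality requirement. Martinian and Wainwright \cite{MW06} combined sparse generators with sparse checks for lossy compression and analysed the combination by second moments; the word ``compound'' is theirs. In our terms they treat the case where $S$ is a Hamming ball, while counting requires all sets $S$. Kudekar and Urbanke \cite{KU08}, following \cite{DWR07}, showed that linear codes with sparse generators cover the cube inefficiently because their words are clustered. Lemma~\ref{lem:ball} builds on that idea, and Lemmas~\ref{lem:plaincells} and~\ref{lem:compoundcells} extend it to nonlinear cells. A randomly shifted biased source also underlies the lower bound of \cite{BG13}.

\end{document}
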